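# TWO POLICIES SUFFICE TO MAKE NONUNIFORM MONTE CARLO OPTIMISTIC POLICY ITERATION OSCILLATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tsitsiklis (2002) asked whether Monte Carlo optimistic policy iteration converges when states are sampled from a fixed nonuniform law. Anonymous (2026) showed that it can fail with arbitrarily high probability, by certifying a periodic orbit with interval arithmetic and tracking the noisy iterates through its six switches. We give a short proof that needs no periodic orbit. It is enough to find a bounded open set that every mean trajectory leaves and later re-enters. We exhibit such a set for a three-state MDP with a single binary decision, using one convex function and a reflection symmetry. This gives a counterexample for every positive sampling law with three distinct entries, without numerical computation. For the original MDP, a few calculator-precision inequalities produce the set, so the original theorem is recovered as stated.

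## 1 INTRODUCTION

Monte Carlo optimistic policy iteration (OPI) moves one entry of a value estimate toward a sampled return and then recomputes the greedy policy. It converges when the entry is chosen uniformly (Tsitsiklis, 2002; 2020). With a nonuniform law $q$ and one shared stepsize, it need not converge (Anonymous, 2026; Chen, 2026). We give an elementary proof of this failure.

While a policy $\mu$ with value $J^\mu$ stays greedy, the estimate follows, on average,

$$\dot y=D(J^\mu-y),\qquad D=\operatorname{diag}(q). \tag{1}$$

Nonconvergence requires only that the estimate keep travelling between two separated sets. If the sets are open, the completion of one round trip survives small errors, and the round trip can then be repeated. It is unnecessary to know whether the motion settles on a cycle.

**Contributions.** First, we reduce stochastic nonconvergence to this round-trip property (Theorem 2). Second, we verify the property for a two-policy MDP (Section 3.2). Together, Sections 3.2 and 3.3 form a complete proof that OPI can fail. Third, we verify the property for the MDP of Anonymous (2026) in Appendix B, which is needed only for that particular instance.

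**Relation to earlier proofs.** The proof of Anonymous (2026) rests on a Krawczyk inclusion, Bernstein sign certificates, an interval bound on a return-map derivative, and a hybrid trapping theorem. None of these is used here. Section 5 discusses this work and the revised version of Chen (2026).

## 2 SETUP AND MEAN DYNAMICS

Our MDPs have states $\{1,2,3\}$, actions $\{0,1\}$, costs $g(i,a)$, transition rows $P(i,a)$, and discount factor $\alpha\in(0,1)$. A policy $\mu\in\{0,1\}^3$ has value $J^\mu=(I-\alpha P_\mu)^{-1}g_\mu$. Unmarked norms and distances are in $\ell_\infty$. Put $R_{\max}=\max_{i,a}|g(i,a)|/(1-\alpha)$, so that $\|J^\mu\|\le R_{\max}$. In terms of the affine gaps

$$d_i(J)=g(i,1)-g(i,0)+\alpha\big(P(i,1)-P(i,0)\big)J,$$

the policy $\mu$ is greedy at $J$ exactly when $(-1)^{\mu(i)}d_i(J)\ge0$ for all $i$.

Let $\mathcal F_t$ be the history through $J_t$, and let $\mu_t$ be any $\mathcal F_t$-measurable policy greedy at $J_t$. The algorithm is

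$$J_{t+1}=J_t+\gamma_te_{I_t}\big(R_t-J_t(I_t)\big), \tag{2}$$

where

$$\mathbb P(I_t=i\mid\mathcal F_t)=q_i,\qquad \mathbb E[R_t\mid\mathcal F_t,I_t=i]=J^{\mu_t}(i),\qquad |R_t|\le R_{\max}.$$

**Switching systems.** We will let $\alpha\to1$, so we describe the mean dynamics without reference to an MDP. A *switching system* $\sigma$ consists of a law $q$, eight targets $v^\mu\in\mathbb R^3$, and three affine functions $d_i$. We regard it as a point of a finite-dimensional space. An MDP with a sampling law defines such a system by $v^\mu=J^\mu$.

Call $\mu$ *active* at $y$ if $(-1)^{\mu(i)}d_i(y)\ge0$ for all $i$, and set

$$H_\sigma(y)=\operatorname{co}\{D(v^\mu-y):\mu\text{ is active at }y\}.$$

A *solution* is a locally Lipschitz path $y:[0,\infty)\to\mathbb R^3$ with $\dot y\in H_\sigma(y)$ almost everywhere.

**Definition.** A *returning pair* for $\sigma$ consists of a nonempty bounded open set $\mathcal O$ and an open set $\mathcal W$ at positive distance from it, such that every solution starting in $\overline{\mathcal O}$ visits $\mathcal W$ and afterwards visits $\mathcal O$.

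## 3 COUNTEREXAMPLES AND MAIN RESULTS

**The hub MDP.** Fix $\lambda\in(0,1)$. From states 1 and 3, both actions lead to state 2 at no cost. The only decision is made at state 2:

- Action 0 (*leave*) costs nothing. It leads to state 1 with probability $\lambda$ and to state 3 otherwise.
- Action 1 (*stay*) costs $1-\alpha$ and remains at state 2.

Thus $R_{\max}=1$, $J^\mu=\mu(2)\,(\alpha,1,\alpha)$, and $d_1=d_3=0$, while

$$d_2=1-\alpha-\alpha s,\qquad s(y):=\lambda y_1-y_2+(1-\lambda)y_3 .$$

As $\alpha\to1$, the switching system converges to the *relay system*

$$\dot y=D(u\mathbf 1-y),\qquad
\begin{cases}u=0,&s(y)<0,\\ u\in[0,1],&s(y)=0,\\ u=1,&s(y)>0,\end{cases} \tag{3}$$

where $\mathbf 1=(1,1,1)$.

**The original instance.** This is the MDP of Anonymous (2026), reproduced in Appendix A, with $\alpha=0.95$ and $q=(0.02,0.18,0.80)$.

**Proposition 1 (Returning pairs).**

*(a) Let $0<q_1<q_2<q_3$. For every sufficiently small $\lambda>0$, the relay system (3) has a returning pair with $\mathcal O\subset(0,1)^3$.*

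*(b) The original instance has a returning pair with $\mathcal O\subset(-R_{\max},R_{\max})^3$.*

**Theorem 1 (Nonconvergence with high probability).** *Consider either*

*(a) any law with $0<q_1<q_2<q_3$ and the hub MDP, with $\lambda$ sufficiently small and then $\alpha$ sufficiently close to 1; or*

*(b) the original instance.*

*There are a nonempty open set $\mathcal O$ and constants $\eta,\bar\gamma>0$ with the following property. If $\delta\in(0,1)$, $J_0\in\mathcal O$, and the deterministic stepsizes satisfy*

$$0<\gamma_t\le\bar\gamma,\qquad \sum_t\gamma_t=\infty,\qquad \sum_t\gamma_t^2\le\frac{\delta\eta^2}{48R_{\max}^2}, \tag{4}$$

*then, with probability at least $1-\delta$, the sequence (2) has no limit. In particular, for any $\theta>0$ and $\beta\in(1/2,1]$, this holds for $\gamma_t=\theta(t+N)^{-\beta}$ once $N$ is large enough.*

Part (b) is Theorem 1 of Anonymous (2026). That statement also locates the open set in the local basin of the orbit $C$ constructed there. Since $C$ passes through our set $\mathcal O$ (see the end of Appendix B), intersecting $\mathcal O$ with that basin gives this clause too.

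### 3.1 MECHANISM

In (3), the coordinates are slow, medium and fast moving averages of one signal $u$. The decision compares the medium average with a mixture of the other two.

The fast average responds first to a switch. It carries almost all the weight of the mixture, so it confirms the new action and keeps it in force for a long time. Eventually the lag of the slow average dominates, however small its weight, and reverses the decision. By then all three coordinates have crossed most of the unit cube, and the same events occur in mirror image.

### 3.2 THE ROUND TRIP

*Proof of Proposition 1(a).* Define times $0<\ell<L$ by $e^{-q_3\ell}=4/5$ and $e^{-q_1L}=1/3$. Put

$$f(\tau)=\lambda\big(e^{-q_1\tau}-e^{-q_2\tau}\big)-\tfrac12(1-\lambda)\big(e^{-q_2\tau}-e^{-q_3\tau}\big).$$

The inequalities

$$f(\ell)<0,\qquad f(L)<0,\qquad s(q)>0$$

hold at $\lambda=0$, and hence for all small $\lambda>0$. Fix such a $\lambda$.

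*Motion with $u=0$.* Let $x\in[\frac12,1]^3$ satisfy $s(x)\le0$. For $\tau\ge0$,

$$s(e^{-D\tau}x)=e^{-q_2\tau}s(x)+\lambda x_1\big(e^{-q_1\tau}-e^{-q_2\tau}\big)-(1-\lambda)x_3\big(e^{-q_2\tau}-e^{-q_3\tau}\big)\le f(\tau). \tag{5}$$

The function

$$\varphi(\tau)=e^{q_2\tau}s(e^{-D\tau}x)=\lambda x_1e^{(q_2-q_1)\tau}-x_2+(1-\lambda)x_3e^{-(q_3-q_2)\tau}$$

is convex and tends to $+\infty$. Moreover, $\varphi(0)\le0$, and $\varphi(L)<0$ by (5). So there is a time $T>L$ with

$$\varphi<0\ \text{ on }(0,T),\qquad \varphi(T)=0,\qquad \varphi'(T)>0. \tag{6}$$

*The two sets.* Since $s(\mathbf 1)=0$, the reflection $y\mapsto\mathbf 1-y$ changes the sign of $s$ and maps solutions of (3) to solutions. Take

$$\mathcal O=\big\{x\in(\tfrac12,1)^3:s(x)<\tfrac12f(\ell)\big\},\qquad \mathcal W=\mathbf 1-\mathcal O .$$

These sets are at positive distance because $f(\ell)<0$. By (5), $\mathcal O$ contains $e^{-D\ell}\mathbf 1$.

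*From $\overline{\mathcal O}$ to $\mathcal W$.* By (6), a solution starting at $x\in\overline{\mathcal O}$ equals $e^{-D\tau}x$ until time $T>L$. Hence $y(T)\in(0,\frac13)^3$ and $s(y(T))=0$. Along any solution,

$$\tfrac{d}{d\tau}s(y)=-s(Dy)+u\,s(q).$$

At time $T$ the first term equals $e^{-q_2T}\varphi'(T)>0$, and the second term is never negative. So $s(y)>0$ immediately after $T$, whatever values $u$ takes.

The reflected solution $\tilde y(\tau)=\mathbf 1-y(T+\tau)$ therefore starts at some $\tilde x\in(\frac23,1)^3$ with $s(\tilde x)=0$ and enters $\{s<0\}$ at once. By (6) applied to $\tilde x$, it equals $e^{-D\tau}\tilde x$ on $[0,L]$. At time $\ell$ its coordinates exceed $\frac23\cdot\frac45>\frac12$, and (5) gives $s(\tilde y(\ell))\le f(\ell)<\frac12f(\ell)$. Thus $\tilde y(\ell)\in\mathcal O$, which means $y(T+\ell)\in\mathcal W$.

By symmetry, the solution goes on from $\mathcal W$ to $\mathcal O$. □

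### 3.3 FROM ROUND TRIPS TO STOCHASTIC NONCONVERGENCE

Subtracting the accumulated noise from the iterates leaves an approximate solution. Compactness then handles all policy switches at once.

**Theorem 2 (Returning pairs prevent convergence).** *Let $(\mathcal O,\mathcal W)$ be a returning pair for $\sigma$. There is $\varepsilon>0$ such that the following holds for every MDP with $R_{\max}>0$ and every law whose switching system lies within $\varepsilon$ of $\sigma$. Put*

$$\eta=\varepsilon/2,\qquad \bar\gamma=\min\{1,\varepsilon/(4R_{\max})\}.$$

*If $J_0\in\mathcal O$, $\|J_0\|\le R_{\max}$, and (4) holds, then $J_t$ has no limit with probability at least $1-\delta$.*

*Proof.* **Step 1: approximate solutions return.** Call a locally Lipschitz path $y:[0,\infty)\to\mathbb R^3$ an *$\varepsilon$-path* if, for almost every $\tau$, we have $\dot y(\tau)\in H_{\sigma'}(x)$ for some $\sigma'$ within $\varepsilon$ of $\sigma$ and some $x$ within $\varepsilon$ of $y(\tau)$. We claim that, for small $\varepsilon$, every $\varepsilon$-path starting in $\mathcal O$ visits $\mathcal W$ and afterwards $\mathcal O$.

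Otherwise, choose for each $k$ a $(1/k)$-path $y_k$ that starts in $\mathcal O$ and fails to do so. The starting points are bounded and the velocities grow at most linearly in $y$. By Gronwall's inequality and the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a locally Lipschitz path $y$ with $y(0)\in\overline{\mathcal O}$.

This limit is a solution. To see this, fix $\rho>0$ and a time $\tau$ at which $y$ is differentiable. A policy inactive at $(\sigma,y(\tau))$ remains inactive nearby. Hence, on a fixed small interval around $\tau$ and for all large $k$, the velocity $\dot y_k$ lies almost everywhere in the closed convex set $H_\sigma(y(\tau))+[-\rho,\rho]^3$. The difference quotients of $y_k$ on that interval lie in the same set. So do those of $y$, and so does $\dot y(\tau)$. Now let $\rho\to0$.

Being a solution, $y$ visits $\mathcal W$ and afterwards $\mathcal O$. Both sets are open, so $y_k$ does the same for large $k$. This contradiction proves the claim.

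Fix such an $\varepsilon$ with $2\varepsilon<\operatorname{dist}(\mathcal O,\mathcal W)$. Applying the claim repeatedly, an $\varepsilon$-path from $\mathcal O$ alternates between the two sets infinitely often. By continuity, the visit times tend to infinity.

**Step 2: the iterates stay close to an $\varepsilon$-path.** Each update is a convex combination, so $\|J_t\|\le R_{\max}$ for all $t$. Define

$$M_{t+1}=e_{I_t}\big(R_t-J_t(I_t)\big)-D(J^{\mu_t}-J_t),\qquad Z_t=\sum_{k<t}\gamma_kM_{k+1}.$$

The vector $M_{t+1}$ is obtained by conditionally centering a vector of Euclidean length at most $2R_{\max}$. Thus $Z_t$ is a martingale and $\mathbb E\|M_{t+1}\|_2^2\le4R_{\max}^2$. Doob's maximal inequality and (4) give

$$\mathbb P\Big(\sup_t\|Z_t\|_2>\eta\Big)\le\frac{4R_{\max}^2}{\eta^2}\sum_t\gamma_t^2\le\delta .$$

Work on the complementary event. Put $\tau_t=\sum_{k<t}\gamma_k$, which tends to infinity, and let $y$ interpolate the values $y(\tau_t)=J_t-Z_t$ linearly. On $(\tau_t,\tau_{t+1})$,

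$$\dot y=D(J^{\mu_t}-J_t),\qquad \|y-J_t\|\le\eta+2R_{\max}\bar\gamma\le\varepsilon .$$

Since $\mu_t$ is greedy at $J_t$, the path $y$ is an $\varepsilon$-path, and it starts at $J_0\in\mathcal O$. By Step 1, $J_t$ comes within $\varepsilon$ of each of $\mathcal O$ and $\mathcal W$ infinitely often. As $2\varepsilon<\operatorname{dist}(\mathcal O,\mathcal W)$, it has no limit. □

*Proof of Theorem 1.* For (a), apply Theorem 2 to the relay system and the pair from Proposition 1(a). The hub MDP has $R_{\max}=1$, and its switching system is within $\varepsilon$ of the relay system for all $\alpha$ close to 1. For (b), apply Theorem 2 to the original instance itself, using Proposition 1(b).

The schedule $\theta(t+N)^{-\beta}$ has a divergent sum, while its largest term and its sum of squares tend to zero as $N\to\infty$. It therefore satisfies (4) for large $N$. □

## 4 ROBUSTNESS

Theorem 2 already allows the parameters to vary.

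**Corollary 1 (Nearby instances).** *Each instance in Theorem 1 has a neighborhood, in the space of admissible parameters $(\alpha,P,g,q)$, throughout which the conclusion of Theorem 1 holds.*

*Proof.* The switching system and $R_{\max}$ depend continuously on the parameters. Apply Theorem 2 with the initial set $\mathcal O\cap(-R_{\max},R_{\max})^3$, which stays nonempty. □

In particular, the zero transition probabilities and duplicated actions of the hub MDP can be perturbed away.

## 5 RELATED WORK

The question and the uniform convergence theorem are due to Tsitsiklis (2002; 2020). Liu (2021) proves convergence when the stepsizes compensate for the sampling frequencies. Earlier negative examples use other update schedules (Bertsekas & Tsitsiklis, 1996, Example 5.12), and Oliviers & Vinnicombe (2026) treat action values with policy-dependent sampling. The device of charging for staying and nothing for moving already appears in the two-state example discussed by Liu (2021, Example 17).

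The closest work is Anonymous (2026). We take from it the statement of Theorem 1, the instance in part (b), and the use of Doob's inequality to bound the accumulated noise. Its reported orbit guided our choice of sets in Appendix B.

The same instance appears, with a positive-probability conclusion, in the first version of Chen (2026). A later version announces a general three-state construction that cycles arbitrarily close to uniform sampling when the discount factor is close to one. Theorem 1(a) also covers such laws, and we claim no priority for that phenomenon or for the regime $\alpha\to1$. We have seen only the author's summary of that revision, so we cannot compare the proofs line by line or exclude an overlap between the constructions.

The tools are classical. System (3) is a linear system under relay feedback, a setting in which symmetric oscillations have long been studied (Åström, 1995; Johansson et al., 1999). The fact that limits of approximate solutions are solutions, reproved in Step 1 of Theorem 2, is standard for differential inclusions (Filippov, 1988) and underlies their use in stochastic approximation (Benaïm et al., 2005). Theorem 2 is an elementary relative of the lock-in results of Borkar (2002) and Faure & Roth (2010), with a returning pair in place of an attractor.

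## 6 LIMITATIONS AND CONCLUSION

One binary decision and three distinct update frequencies are enough to stop Monte Carlo OPI from converging. The proof consists of a convexity argument, a compactness argument and a maximal inequality.

We do not reprove the separate result of Anonymous (2026) that the mean dynamics have an attracting periodic orbit, since nonconvergence does not depend on it. As in that paper, $\eta$ and $\bar\gamma$ are not computed. Neither is the threshold for $\alpha$ in Theorem 1(a). The hub construction does not cover laws with two equal entries.

## AI USE STATEMENT

This paper, including its proofs and arithmetic, was produced by an AI system. No code was run.

## A DATA OF THE ORIGINAL INSTANCE

The following exact data are from Anonymous (2026, Appendix B), with $\alpha=0.95$ and $q=(1,9,40)/50$.

| state, action | cost | transition row |
|---|---|---|
| 1, 0 | 2.8645365128 | (0.0083421983, 0.5161392971, 0.4755185046) |
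| 1, 1 | 6.2604856687 | (0.4115295055, 0.3414919270, 0.2469785675) |
| 2, 0 | 8.8765458733 | (0.0176113658, 0.9549690854, 0.0274195488) |
| 2, 1 | −6.6644477357 | (0.3574261643, 0.1754143753, 0.4671594604) |
| 3, 0 | −4.4428868652 | (0.6791060489, 0.0358694514, 0.2850244997) |
| 3, 1 | −7.5034828348 | (0.3221209528, 0.3803472570, 0.2975317902) |

Here $R_{\max}>177$. From now on, coefficients in identities are rounded to the last digit shown, and each numerical inequality has more slack than the rounding error. Writing $y=(a,b,c)$, the gaps are

$$\begin{aligned}
d_1&=\phantom{-1}3.3959+0.3830a-0.1659b-0.2171c,\\
d_2&=-15.5410+0.3228a-0.7406b+0.4178c,\\
d_3&=\phantom{1}{-3.0606}-0.3391a+0.3273b+0.0119c.
\end{aligned}$$

In each gap the exact coefficients of $a,b,c$ sum to zero, so the gap depends only on $b-a$ and $c-a$.

Solving $J^\mu=g_\mu+\alpha P_\mu J^\mu$ gives the targets below. Call a policy *low* if $\mu(2)=1$ and *high* otherwise. Only low policies are active where $d_2<0$, and only high ones where $d_2>0$.

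| low $\mu$ | $J^\mu$ | high $\mu$ | $J^\mu$ |
|---|---|---|---|
| 110 | (9.71, −2.78, 2.37) | 100 | (143.73, 157.65, 128.44) |
| 111 | (−35.17, −49.05, −50.17) | 101 | (145.69, 158.94, 131.75) |
| 010 | (−43.95, −51.13, −47.37) | 000 | (131.83, 152.48, 117.66) |
| 011 | (−85.83, −92.98, −93.91) | 001 | (137.99, 156.24, 127.10) |

## B PROOF OF PROPOSITION 1(b)

Rescale time so that $D=\operatorname{diag}(1,9,40)$. We show that

$$\mathcal O=\mathcal B\cap\{d_2<0\},\qquad \mathcal W=\{c<-90\},\qquad\text{where } \mathcal B=(-40,10)\times(5,60)\times(88,132),$$

form a returning pair. The set $\mathcal O$ contains $(0,59,90)$. Put $m=a-b/8$. We use four linear facts.

**(F1)** *On the plane $d_2=0$, every high policy gives a larger $\dot d_2$ than every low policy. If also $a\le10$, then $\dot d_2<0$ for all low policies when $c\ge0$, and for all policies when $c\ge88$.*

Indeed, on this plane a target $v$ gives

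$$\dot d_2=\kappa(v)+2.583a-12.950c,\qquad \kappa(v)=0.323v_1-6.665v_2+16.710v_3-139.87.$$

The table shows that $\kappa<-70$ for low targets and $800<\kappa<1100$ for high targets.

**(F2)** *Low policies give $\dot m\ge12.8+(b-a)+b/8$.*

This holds because $\dot m=(v_1-\frac98v_2)+(b-a)+b/8$, and each low target has $v_1-\frac98v_2>12.8$.

**(F3)** *If $m\le-12$, $b\ge-3$ and $c\ge0$, then $d_1<0<d_3$ and $b-a>9$.*

Substituting $a=m+b/8$ gives $b-a=\frac78b-m>9$ and

$$\begin{aligned}
d_1&=\phantom{-}3.3959+0.3830m-0.1180b-0.2171c<-0.8,\\
d_3&=-3.0606-0.3391m+0.2849b+0.0119c>0.1.
\end{aligned}$$

**(F4)** *If $d_2=0$ and $b-a\ge-9$, then $c-a>21$. If $d_2\le0$ and $b-a=-9$, then $c-a<21.3$ and $d_1>0>d_3$.*

The plane $d_2=0$ is $c-a=37.20+1.773(b-a)$, which gives both bounds on $c-a$. In the second case, substitution gives $d_1>0.2$ and $d_3<-5$.

Now take any solution starting in $\overline{\mathcal O}$.

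**Step 1: reaching policy 011.** Initially $b-a\ge-5$, and (F1) gives $d_2<0$ at small positive times. Let $T$ be the first positive time at which $d_2=0$ or $b-a=-9$. Before $T$ only low policies are active, so the bounds $a\le10$ and $c>J^{011}(3)$ persist. Up to $T$ the solution passes through at most two regimes, in the following order.

- *$m<-12$.* If the solution starts here, (F3) makes 110 the only active policy. Its target preserves $b>-3$ and $c>0$, so (F3) applies as long as $m<-12$. By (F2), $\dot m>21$.
- *$m\ge-12$.* Together with $b-a\ge-9$, this gives $b\ge-24$ and $a\ge-15$. The lower bound in (F2) is then at least $0.8$, so the solution cannot leave this regime.

Thus $m$ increases at rate at least $0.8$ while $m\le10+24/8$. Hence $T$ is finite.

Suppose that $d_2=0$ at $T$. Then $c\ge0$: this is immediate in the first regime, and it follows from (F4) and $a\ge-15$ in the second. By (F1), $d_2$ was strictly decreasing just before $T$. That is impossible, because it was negative there.

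So at time $T$ we have $d_2<0$ and $b-a=-9$. By (F3) the solution is in the second regime, and hence $-15\le a\le10$. By (F4), only 011 is active, and $w=y(T)-J^{011}$ satisfies

$$70.8<w_1<95.9,\qquad w_1-2<w_2<w_1,\qquad 0<w_3<126 .$$

**Step 2: descending to $\mathcal W$.** With $z=e^{-(\tau-T)}$, the flow of policy 011 is $J^{011}+(w_1z,w_2z^9,w_3z^{40})$. Let $p_i(z)$ be the value of $d_i$ on this curve. Then $(p_1,p_2,p_3)(0)=(6.34,-13.62,-5.50)$.

On $[0,1]$, the function $p_1$ is concave and positive at both ends, while $p_3$ is convex and negative at both ends. Neither changes sign. The remaining gap is

$$p_2(z)=-13.62+0.3228w_1z-0.7406w_2z^9+0.4178w_3z^{40}.$$

It is negative at $0$ and $1$, and positive for large $z$. The bounds on $w$ give

$$\begin{aligned}
p_2(0.7)&>-13.63+0.196\cdot70.8>0,\\
p_2(0.83)&<-13.61+0.130\cdot95.9+0.28+0.04<0 .
\end{aligned}$$

By Descartes' rule of signs, $p_2$ has at most three positive roots counted with multiplicity. It therefore has exactly one, simple, in each of $(0,0.7)$, $(0.7,0.83)$ and $(1,\infty)$.

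The solution thus follows 011 until it meets $d_2=0$ at some $z\in(0.7,0.83)$, where this policy gives $\dot d_2>0$. The meeting point $(a_0,b_0,c_0)$ satisfies

$$-37<a_0<-6,\qquad b_0>-91,\qquad -94<c_0<-93,$$

so it lies in $\mathcal W$. Only 011 and 001 can be active nearby, and by (F1) both give $\dot d_2>0$. The solution enters $\{d_2>0\}$.

**Step 3: climbing back to $\mathcal O$.** Restart the clock at this crossing and put $\xi=e^{-9\tau}$. While $d_2>0$, every convex combination of active targets lies in $[131,146]\times[152,159]\times[117,132]$. Integrating each coordinate, and using $e^{-40\tau}\le\xi^4$, gives

$$\begin{gathered}
a_0\le a\le146-152e^{-\tau},\qquad 152-243\xi\le b\le b_0+250(1-\xi),\\
c_0+210(1-\xi^4)\le c<132 .
\end{gathered} \tag{7}$$

Since $d_2$ starts at zero, these bounds imply

$$d_2\ge87(1-\xi^4)-186(1-\xi)=(1-\xi)\big[87(1+\xi+\xi^2+\xi^3)-186\big].$$

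The right side is positive for $0.6\le\xi<1$, so $d_2$ cannot return to zero in that range.

On the other hand,

$$a\le9.2,\quad b\ge57.8,\quad c\le132\quad\Longrightarrow\quad d_2<-0.2 . \tag{8}$$

If $d_2$ stayed positive until $e^{-\tau}=0.9$, then (7) would give the three hypotheses of (8), a contradiction. So $d_2$ returns to zero at a time with $\xi<0.6$ and $e^{-\tau}>0.9$. At that time, (7) and (8) give

$$-37<a<9.2,\qquad 6<b<57.8,\qquad 88<c<132 .$$

This point lies in $\mathcal B$, and (F1) sends the solution from it into $\mathcal O$. □

**Location of the certified orbit.** The orbit $C$ of Anonymous (2026, Appendix B.1) meets $d_2=0$ at approximately $(-14.73,40.34,120.11)\in\mathcal B$. By (F1) it then enters $\mathcal O$. This observation serves only to match the basin clause discussed after Theorem 1, and none of the proofs above uses it.
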